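# THE INDEPENDENCE NUMBER GOVERNS AGGREGATION UNDER COVARIATE SHIFT WHEN DISTANCES ARE MEASURED ON A FIXED GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust Q-aggregation combines $M$ bounded predictors under covariate shift with excess squared risk of order $G\log(M/\delta)/n$, where $G\ge1$ bounds their pairwise overlap. It estimates the distance between every two predictors. We determine the cost of leaving distances out. Our rules see the importance weight, the response and all $M$ losses at each of $n$ source observations. They see disagreements only along a graph fixed in advance, and they return convex weights.

Under a conditional second-moment bound on the response, with $G$ supplied and $\delta\le1/16$, we find the minimax rate for every graph and sample size, up to numerical constants. If the graph has independence number $\alpha$ and $n\ge GM^2\log(1/\delta)$, the rate is $G\{\log M+\alpha\log(1/\delta)\}/n$. With $p$-th moment bounds on responses and pairwise weights, $\alpha$ is replaced by $\alpha^{1/(p-1)}$, with matching bounds when also $\delta\le1/\alpha$. Finally, under second moments, a $1/n$ rate without a supplied overlap bound is possible if and only if every distance is measured.

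## 1 INTRODUCTION

Suppose we hold a complete validation log for several regression models, listing the loss of every model on every source example. Is that enough to combine them for a target population? A mixture improves on the average risk of its components by an amount determined by their distances, and the log need not reveal those distances. **Two models with identical recorded losses can lie on opposite sides of the response.**

Robust Q-aggregation (Anonymous, 2026), which we call RQA, estimates all $\binom M2$ distances. Its excess target risk is of order $\max\{1,\Gamma_{\mathcal F}\}\log(M/\delta)/n$ with probability $1-\delta$, where $\Gamma_{\mathcal F}$ is a pairwise overlap coefficient. The rule is not given a bound on this coefficient. Its authors show that the rate is optimal in the worst case, and they name the quadratic number of pair statistics as a limitation. We ask how far the set of measured distances can be reduced.

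Let the measured pairs form a graph, chosen before the data, with independence number $\alpha$. We keep the assumptions of RQA, supply a bound $G\ge\max\{1,\Gamma_{\mathcal F}\}$, and consider all rules that turn the log and the measured disagreements into convex weights. For $\delta\le1/16$ and $n\ge GM^2\log(1/\delta)$, the minimax excess risk has order

$$\frac{G}{n}\{\log M+\alpha\log(1/\delta)\}.\tag{1}$$

Thus, for large $M$ and $\delta\le1/M$, keeping the rate of RQA requires a constant fraction of all distances. Keeping its adaptation to unknown overlap requires all of them. We also obtain the rate at every smaller sample size, where an additional logarithmic regime appears.

The lower bound hides the best predictor in an independent set, whose members differ in loss only when the response takes a rare large value. The matching rule has two stages. The measured edges first reduce the dictionary to $\alpha$ midpoints, one of which is nearly optimal. These are then combined from their losses alone. The cost of the second stage depends on the tails. It falls as more moments are assumed, and with bounded responses, bounded weights and a supplied $G$, no distances are needed.

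## 2 Related work

The closest work is RQA, from which we take the model, the median-of-means (MOM) statistics and two lower bounds for unrestricted estimators. It extends Q-aggregation (Dai et al., 2012; Lecué & Rigollet, 2014). Other deviation-optimal methods also use information beyond the candidates' own losses, either distances or losses of mixtures (Audibert, 2007; Gaïffas & Lecué, 2011; Mourtada et al., 2022). Our first stage applies their star and midpoint ideas within graph neighborhoods.

Several particular rules that use only losses are known to be suboptimal in deviation. This holds for progressive mixtures (Audibert, 2007) and exponential weights (Lecué & Mendelson, 2013; Høgsgaard et al., 2026), although both are optimal in expectation for bounded problems at a suitable temperature. Our lower bounds cover every way of computing convex weights from the log. Rare large observations are a standard source of lower bounds in mean estimation (Devroye et al., 2016). Online regret under heavy-tailed losses is studied by Moulin et al. (2025) and Shibukawa & Ito (2026).

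The independence number also governs online learning with feedback graphs (Mannor & Shamir, 2011). There the graph determines which losses are seen, whereas here all losses are seen. Our second stage borrows inverse-gap weighting from contextual bandits (Abe & Long, 1999; Foster & Rakhlin, 2020), including its version for antisymmetric comparisons (Saha & Krishnamurthy, 2022). We know of no earlier minimax analysis of aggregation with partly measured distances.

## 3 Setup and distance graphs

We use the model of RQA with its prediction bound scaled to $B=1$. For general $B$, multiply every risk bound by $B^2$.

An *instance* consists of predictors $f_1,\dots,f_M:\mathcal X\to[-1,1]$ and source and target laws $P,Q$ for $(X,Y)$. Let $\mathcal D$ be the set of inputs where some two predictors differ. On $\mathcal D$, the target input law has density $w$ with respect to the source input law, and the two conditional response means agree. Set $w=0$ elsewhere and assume $\mathbb E_QY^2<\infty$. Write

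$$R(f)=\mathbb E_Q(f-Y)^2,\qquad R_i=R(f_i),\qquad R_*=\min_iR_i,\qquad d_{ij}^2=\mathbb E_Q(f_i-f_j)^2.$$

For $G\ge1$ and $2\le p<\infty$, let $\mathcal C_p(G)$ contain the instances satisfying

$$\mathbb E_P[|Y|^p\mid X]\le1\ \text{ on }\mathcal D,\qquad \mathbb E_P[w^p(f_i-f_j)^2]\le G^{p-1}d_{ij}^2\ \text{ for all }i,j.\tag{2}$$

The class $\mathcal C_2(G)$ is exactly the RQA model with $\Gamma_{\mathcal F}\le G$. Jensen's inequality gives $\mathcal C_p(G)\subseteq\mathcal C_2(G)$.

Fix a graph $\mathcal H$ on $\{1,\dots,M\}$, with $M\ge2$. Its independence number $\alpha$ is the largest size of a vertex set containing no edge. The *record* of a source observation consists of

$$w(X),\qquad Y,\qquad \ell_i=(f_i(X)-Y)^2\ \ (1\le i\le M),\qquad (f_i(X)-f_j(X))^2\ \ (ij\in\mathcal H).$$

An *$\mathcal H$-rule* is a measurable map from $n$ iid records to a probability vector $\beta$. It predicts with $f_\beta=\sum_i\beta_if_i$. It may depend on $\mathcal H,n,\delta,G,p$, but it has no other access to the instance. RQA is such a rule for the complete graph.

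Throughout, $0<\delta\le1/16$, and $c,C$ denote positive numerical constants. A rate $\psi$ is *attainable* on a class if some $\mathcal H$-rule has $R(f_\beta)-R_*\le C\psi$ with probability at least $1-\delta$ on every instance. It is *unavoidable* if every $\mathcal H$-rule has $R(f_\beta)-R_*\ge c\psi$ with probability at least $\delta$ on some instance. Put

$$\kappa=\frac Gn,\qquad L=\log\frac1\delta,\qquad \Lambda=\frac{\log\alpha}{\log\{e+1/(\kappa\log\alpha)\}},$$

with $\Lambda=0$ when $\alpha=1$. Our rates are

$$\psi=\min\Big\{1,\ \kappa\log M+\min\big(\alpha\kappa L,\ \sqrt{\kappa(L+\Lambda)}\big)\Big\},\tag{3}$$

$$\varphi_p(x)=\min\Big\{1,\ \kappa\log M+\min\big(\alpha^{1/(p-1)}\kappa x,\ (\kappa x)^{1-1/p}\big)\Big\}.\tag{4}$$

We use the following results from the RQA paper.

**(F1)** (Section 4.3 and equations (3), (25).) With $V(\beta)=\frac12\sum_{i,j}\beta_i\beta_jd_{ij}^2$, we have $R(f_\beta)=\sum_i\beta_iR_i-V(\beta)\le R_*+4$. Also $\mathbb E_P[w(\ell_i-\ell_j)]=R_i-R_j$.

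**(F2)** (Lemma 5.) For odd $k$, the median of $k$ block means, each of $s$ iid variables with variance at most $\sigma^2$, is within $2\sigma/\sqrt s$ of the mean with probability at least $1-e^{-k/8}$.

**(F3)** (Equation (13).) Let $k$ be the smallest odd integer at least $8\log(2M^2/\delta)$, let $n\ge k$, and put $q^2=G/\lfloor n/k\rfloor$. There are statistics $T_{ij}$, computed from $w(\ell_i-\ell_j)$, and $\widehat d_{ij}$, computed from $w(f_i-f_j)^2$, such that with probability at least $1-\delta$,
$$|T_{ij}-(R_i-R_j)|\le8qd_{ij},\qquad|\widehat d_{ij}-d_{ij}|\le4q\qquad\text{for all }i,j.$$

**(F4)** (Theorems 3 and 4.) The rate $\min\{1,\kappa\log(M/\delta)\}$ is unavoidable even for unrestricted estimators. The instances have $|Y|=1$ and $w=G$ on $\mathcal D$, so they lie in every $\mathcal C_p(G)$. Repeating predictors brings their dictionaries to size $M$.

## 4 Aggregation on a distance graph

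The two stages use independent samples. If a step below is infeasible, which happens only outside the stated events, the rule returns $f_1$.

### 4.1 A short list from the measured edges

**Lemma 1.** *On the event (F3), the records determine probability vectors $b_1,\dots,b_\alpha$, each a vertex or the midpoint of an edge, and offsets $0\le o_u\le V(b_u)/2$, such that*

$$\min_u\Big\{\sum_ib_{ui}R_i-o_u\Big\}\le R_*+2304q^2.$$

*Proof.* Put $e_{ij}=\widehat d_{ij}+4q$ on edges and $e_{ii}=0$, so that $d_{ij}\le e_{ij}\le d_{ij}+8q$. Choose $\widehat R\in\mathbb R^M$ with $|T_{ij}-(\widehat R_i-\widehat R_j)|\le8qe_{ij}$ on every edge. The true risks satisfy these constraints. Hence, on edges,

$$|(\widehat R_i-\widehat R_j)-(R_i-R_j)|\le16qe_{ij}.\tag{5}$$

Scan the vertices in increasing order of $\widehat R$, and keep a vertex when none of its neighbors has been kept. At most $\alpha$ vertices are kept. For a kept $u$, call $v$ *eligible* if it is $u$ or a neighbor of $u$ and $\widehat R_v-\widehat R_u\le16qe_{uv}$. Choose an eligible $v$ maximizing $e_{uv}$. Let $b_u$ be the midpoint of $u$ and $v$, and set

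$$o_u=(e_{uv}-8q)_+^2/8\le d_{uv}^2/8=V(b_u)/2.$$

Repeat entries to obtain a list of length $\alpha$.

Let $R_{i_*}=R_*$. Some kept $u$ is equal or adjacent to $i_*$ and has $\widehat R_u\le\widehat R_{i_*}$. By (5), $R_u-R_*\le16qe_{ui_*}$ and $i_*$ is eligible for $u$. The chosen $v$ therefore has $e_{uv}\ge e_{ui_*}$. Its eligibility and (5) give $R_v-R_u\le32qe_{uv}$. With $y=(e_{uv}-8q)_+$,

$$\tfrac12(R_u+R_v)-o_u-R_*\le32q(y+8q)-y^2/8\le2304q^2.\qquad\square$$

### 4.2 Combining the list from losses alone

Condition on the list and on the event (F3). For a fresh record, put

$$Z_i=w(\ell_i-\ell_1),\qquad W_u=\sum_ib_{ui}Z_i-o_u.$$

Let $\nu\in\{2,p\}$. Since $Z_i-Z_j=w(f_i-f_j)(f_i+f_j-2Y)$, assumption (2) gives

$$\mathbb E_P|Z_i-Z_j|^\nu\le4^\nu2^{\nu-2}G^{\nu-1}d_{ij}^2=16G(8G)^{\nu-2}d_{ij}^2.$$

Define $\bar d_{uv}^2=\sum_{i,j}b_{ui}b_{vj}d_{ij}^2$. Then $V(b_u)+V(b_v)\le\bar d_{uv}^2\le4$ and $V(b_u)\le1$, so $|o_u-o_v|^\nu\le2^{-\nu}\bar d_{uv}^2$. Convexity now gives $\mathbb E_P|W_u-W_v|^\nu\le33G(16G)^{\nu-2}\bar d_{uv}^2$. With $\sigma_{uv}^2=33G\bar d_{uv}^2$ and $K=132G$, we obtain

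$$\mathbb E(W_u-W_v)^2\le\sigma_{uv}^2\le K,\qquad\mathbb E|W_u-W_v|^p\le K^{p-2}\sigma_{uv}^2.\tag{6}$$

For a probability vector $\lambda$ on the list, define

$$\Delta_u=\mathbb EW_u-\min_v\mathbb EW_v,\qquad U(\lambda)=\frac12\sum_{u,v}\lambda_u\lambda_v\sigma_{uv}^2,\qquad\mathcal L(\lambda)=\sum_u\lambda_u\Delta_u-\frac{U(\lambda)}K.$$

The rule returns $\beta=\sum_u\lambda_ub_u$. We have $U(\lambda)/K=V(\beta)/4$, and the law of total variance gives $\sum_u\lambda_uo_u\le V(\beta)/2$. By (F1) and Lemma 1,

$$R(f_\beta)-R_*\le2304q^2+\mathcal L(\lambda).\tag{7}$$

It remains to make $\mathcal L$ small without knowing $\sigma$.

**Lemma 2.** *Let $W\in\mathbb R^N$ be square integrable and satisfy (6), with known $K\ge1$ and unknown symmetric $\sigma$. Put $x=\log(N/\delta)$ and assume $\rho=\sqrt{Kx/n}\le1/12$. For each bound below, a probability vector $\lambda$ computed from $2n$ iid copies of $W$ satisfies it with probability at least $1-7\delta$:*

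*(a)* $\mathcal L(\lambda)\le CNKL/n$;

*(b)* $\mathcal L(\lambda)\le C\{\sqrt{KL/n}+\rho/\sqrt{\log(1/\rho)}\}$;

*(c)* $\mathcal L(\lambda)\le C\min\{N^{1/(p-1)}\rho^2,\ \rho^{2-2/p}\}$.

Section 4.3 proves (a), and Appendix A proves (b) and (c).

**Theorem 3** (Upper bounds)**.** *For every graph $\mathcal H$, $n\ge1$, $\delta\le1/16$ and supplied $G\ge1$, the rate $\psi$ is attainable on $\mathcal C_2(G)$. For every $p\ge2$, the rate $\varphi_p(L+\log\alpha)$ is attainable on $\mathcal C_p(G)$, with a constant independent of $p$.*

*Proof.* Both rates are at least $\min\{1,\kappa\log(M/\delta)\}$. By the cap in (F1), we may therefore assume that $\kappa\log(M/\delta)$ is below a small numerical constant.

Split the sample into three parts of size $\lfloor n/3\rfloor$. Apply Lemma 1 to the first and Lemma 2, with $N=\alpha$, to the other two, using $\delta/8$ in place of $\delta$. These changes affect only constants, and $q^2\le C\kappa\log(M/\delta)$. The second claim follows from (7) and (c).

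For the first claim, use whichever of (a) and (b) has the smaller bound. It suffices to check that $\rho^2/\log(1/\rho)\le C\kappa(L+\Lambda)$. If $L\ge\log\alpha$, then $\rho^2\le C\kappa L$. Otherwise $\rho^2\le Cy$, where $y=\kappa\log\alpha$ is small, and so $\log(1/\rho)\ge\frac14\log(e+1/y)$. □

### 4.3 Risk calculation for inverse-gap weights

We prove Lemma 2(a). A union bound over pairs would cost an extra $\log N$. We avoid it by controlling all coordinates of a block together, at a noise level defined by the population. Write $\|\cdot\|$ for the $L_2$ norm and $*$ for an index with $\Delta_*=0$.

Let $k$ be the smallest odd integer at least $8L$, let $s=\lfloor n/k\rfloor\ge n/(18L)$, and put $\gamma=120K/s$. Let $T_{uv}$ be the MOM of $W_u-W_v$, using the same blocks for all pairs. Define $g_u=\max_vT_{uv}\ge0$ and let $a$ minimize $g_u$. Give each $u$ the weight

$$\frac{\gamma}{g_u+2\gamma N},$$

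and add the remaining mass to $a$.

For the analysis, put

$$\Phi(t)=\min_{F\in L_2}\sum_u\frac{\|W_u-F\|^2}{(\Delta_u+t)^2}.$$

The minimizer is a weighted average of the $W_u$. The function $\Phi$ is continuous for $t>0$ and tends to zero at infinity. Let $t$ be the smallest number at least $t_0=\frac52\gamma N$ with $\Phi(t)\le s/100$, and let $F$ be the corresponding minimizer.

In one block, let $\xi_u$ be the centered block mean of $W_u-F$. Then $\mathbb E\sum_u\xi_u^2/(\Delta_u+t)^2\le1/100$. By Markov's inequality, with probability at least $3/4$ the block satisfies $|\xi_u|\le(\Delta_u+t)/5$ for every $u$. By Hoeffding's inequality, a majority of blocks do so with probability at least $1-e^{-k/8}\ge1-\delta$. On that event,

$$|T_{uv}-(\Delta_u-\Delta_v)|\le(\Delta_u+\Delta_v+2t)/5\qquad\text{for all }u,v.$$

Taking $v=*$ for the lower bound and maximizing over $v$ for the upper bound gives

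$$\tfrac45\Delta_u-\tfrac25t\le g_u\le\tfrac65\Delta_u+\tfrac25t.\tag{8}$$

In particular $g_a\le g_*\le2t/5$. Since $\sum_u\lambda_ug_u\le\gamma N+g_a$, it follows that

$$\sum_u\lambda_u\Delta_u\le\tfrac54\gamma N+t.\tag{9}$$

If $t=t_0$, this is at most $\frac{15}4\gamma N$. If $t>t_0$, then $\Phi(t)=s/100$. By (8) and $2\gamma N\le4t/5$,

$$\lambda_u\ge\frac{5\gamma}{6(\Delta_u+t)}\ge\frac{5\gamma t}{6(\Delta_u+t)^2}.$$

Therefore

$$U(\lambda)\ge\sum_u\lambda_u\Big\|W_u-\sum_v\lambda_vW_v\Big\|^2\ge\tfrac56\gamma t\,\Phi(t)=Kt,$$

which cancels the term $t$ in (9). In both cases $\mathcal L(\lambda)\le450NK/s$. □

## 5 What a distance graph permits

The following consequences combine Theorem 3 with the lower bounds of Section 6.

**Number and placement of distances.** When $n\ge GM^2L$, the rate $\psi$ equals (1). It has the order of the RQA bound exactly when $\alpha=O(1+\log M/L)$. By Turán's theorem, a graph with independence number $\alpha$ has at least $\frac M2(\frac M\alpha-1)$ edges, and disjoint cliques of nearly equal size minimize the count. For large $M$, the number of distances needed to keep the RQA rate is therefore of order

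$$\frac{M^2\log(1/\delta)}{\log(M/\delta)}.$$

Placement matters as well. Two disjoint cliques contain about half of all pairs and keep the optimal rate. Their complement, a complete bipartite graph, also contains about half, yet its rate has the same order as that of the empty graph.

**Large independent sets.** Fix $G$ and $\delta$ and take the empty graph. The rate is $M/n$ for $M\le\sqrt n$, and it stays at $n^{-1/2}$ for larger $M$ polynomial in $n$. If $\log M=n^a$ with $0<a<1$, the term $\Lambda$ dominates and the rate is $\sqrt{\log M/(n\log n)}$.

**Lighter tails.** For $\delta\le\min\{1/16,1/\alpha\}$, the minimax rate on $\mathcal C_p(G)$ is $\varphi_p(L)$. Third moments thus reduce $\alpha$ to $\sqrt\alpha$ in (1). Instances with $|Y|\le1$ and $w\le G$ belong to every $\mathcal C_p(G)$. Taking $p=2+\log\alpha$ shows that they admit the rate $\kappa\log(M/\delta)$ even on the empty graph. When $G$ is supplied, the need for distances is therefore caused by heavy tails.

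## 6 Worst-case lower bounds

**Theorem 4** (Independent-set lower bound)**.** *For every graph $\mathcal H$, $n\ge1$, $\delta\le1/16$ and $G\ge1$, the rate $\psi$ is unavoidable on $\mathcal C_2(G)$. For every $p\ge2$, the rate $\varphi_p(L)$ is unavoidable on $\mathcal C_p(G)$, with a constant independent of $p$.*

**Theorem 5** (Adaptation lower bound)**.** *Suppose $\mathcal H$ is not complete, $\delta\le1/16$, $G\ge1$ and $n\ge GL$. Let an $\mathcal H$-rule satisfy*

$$\mathbb P\{R(f_\beta)-R_*\le2^{-16}\alpha GL/n\}\ge3/4$$

*on every instance in $\mathcal C_2(1)$. Then the same rule satisfies, on some instance in $\mathcal C_2(G)$,*

$$\mathbb P\Big\{R(f_\beta)-R_*\ge\tfrac1{100}\sqrt{GL/n}\Big\}\ge3\delta.$$

To interpret Theorem 5, fix an incomplete graph and $\delta$. Suppose that rules not given $G$ have excess risk at most $A/n$ with probability $1-\delta$ on $\mathcal C_2(1)$, for some constant $A$. For a large enough constant $G$, the hypothesis then holds at every $n\ge GL$. The same rules consequently have a rate no better than $n^{-1/2}$ on $\mathcal C_2(G)$. On the complete graph, RQA has a $1/n$ rate for every $G$. Adaptation at that rate is thus possible exactly for the complete graph.

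Appendix B proves both theorems. For $G=1$, the instances in Theorem 4 have $P=Q$, so that bound also applies to aggregation without shift.

## 7 Conclusion and limitations

Under the assumptions of RQA, the cost of missing distances is determined by the largest set of predictors among which none is measured. With a supplied overlap bound, (3) is the minimax rate for every graph. Without one, a single missing distance rules out a $1/n$ rate across overlap levels.

The lower bounds concern convex weights computed from the records, with the graph fixed in advance. They do not cover rules that inspect raw predictions or choose pairs after seeing the data, and they are not bounds on running time. For $p>2$ and $\delta>1/\alpha$, our upper and lower bounds can differ by a factor of order $1+\log\alpha/L$.

## A Remaining proofs for Lemma 2

In both parts, let $k$ be the smallest odd integer at least $16x$, so that $s=\lfloor n/k\rfloor\ge n/(36x)$. Let $T_{uv}$ be the MOM of $W_u-W_v$ on the first $n$ copies. Write $[D]_J$ for $D$ clipped to $[-J,J]$.

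### A.1 A three-point mixture: part (b)

By (F2) and a union bound, with probability at least $1-\delta$ every $T_{uv}$ has error at most $2\sqrt{K/s}\le12\rho$. The set $S=\{u:\max_vT_{uv}\le12\rho\}$ then contains $*$, and each of its members has $\Delta_u\le24\rho$. Condition on such a first sample. Fix $a\in S$ and put

$$D_u=W_u-W_a,\qquad J=K\rho^{-3/4},\qquad\epsilon=\rho^{1/4}/4,\qquad\sigma_0^2=384K\rho^{3/4}.$$

On the second sample, let $\widehat m_u$ be the mean of $[D_u]_J$, and let $n_u$ count the observations with $|D_u|>J$. Within $S$, let $j$ minimize $\widehat m_u$ and let $j'$ maximize $n_u$. Define $\lambda$ by placing masses $1-2\epsilon,\epsilon,\epsilon$ on $j,a,j'$.

*Candidates near the anchor.* Fix $u\in S$ with $\|D_u\|\le\sigma_0$. Its clipping bias is at most $\sigma_0^2/J$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$|\widehat m_u-\mathbb ED_u|\le\sigma_0\sqrt{2x/n}+2Jx/n+\sigma_0^2/J\le C\rho^{5/4}.\tag{10}$$

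Also $\mathbb En_u\le n\sigma_0^2/J^2=384x\rho^{1/4}$. The binomial moment generating function gives $\mathbb E\rho^{-n_u/4}\le e^{384x}$. Hence, with probability at least $1-e^{-x}$,

$$n_u\le1540x/\log(1/\rho).\tag{11}$$

Both bounds hold for all such $u$ with probability at least $1-3\delta$.

*The best candidate.* Let $\pi_*=\mathbb P(|D_*|>J)$. Since $\mathbb Ee^{-n_*}\le e^{-n\pi_*/2}$, we have $\pi_*\le2(n_*+L)/n$ with probability at least $1-\delta$. By Cauchy–Schwarz, the clipping bias is at most $\sqrt{K\pi_*}$. Combining these facts with Bernstein's inequality gives, with probability at least $1-3\delta$,

$$|\widehat m_*-\mathbb ED_*|\le\sqrt{2KL/n}+2\rho^{5/4}+\sqrt{2K(n_*+L)/n}.\tag{12}$$

*Conclusion.* Work on all these events. By (6) and the triangle inequality,

$$U(\lambda)\ge\tfrac\epsilon2\big(\|D_j\|^2+\|D_j-D_{j'}\|^2\big)\ge\tfrac\epsilon4\max\{\|D_j\|^2,\|D_{j'}\|^2\}.$$

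If the maximum exceeds $\sigma_0^2$, then $U(\lambda)/K\ge24\rho$ and $\mathcal L(\lambda)\le0$. Otherwise (10) applies to $j$ and (11) applies to $j'$. Since $\widehat m_j\le\widehat m_*$ and $n_*\le n_{j'}$, equations (10)–(12) give

$$\mathcal L(\lambda)\le\Delta_j+48\epsilon\rho\le C\Big\{\rho^{5/4}+\sqrt{KL/n}+\rho/\sqrt{\log(1/\rho)}\Big\}.$$

The first term is at most a constant times the last. □

### A.2 Higher moments: part (c)

We use the equilibrium idea of RQA, with clipped loss differences in place of distances and with a logarithmic barrier. Put $\zeta=2/\sqrt s$ and $h=K\zeta^2\le144\rho^2\le1$. The parameters $J,\gamma>0$ are chosen at the end.

For $D=W_u-W_v$, let $r=\|[D]_J\|$ and let $\widehat r^{\,2}$ be the MOM of $[D]_J^2$. This last variable has variance at most $J^2r^2$. By (F2) and a union bound, with probability at least $1-\delta$ every pair satisfies

$$|\widehat r-r|\le\zeta J,\qquad|T_{uv}-\mathbb ED|\le\zeta\|D\|.$$

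Set $e_{uv}=(\widehat r-\zeta J)_+$, so that $e_{uv}\le\sigma_{uv}$ and $r\le e_{uv}+2\zeta J$. By (6), $\|D-[D]_J\|\le\eta\sigma_{uv}$ with $\eta^2=(K/J)^{p-2}$. Thus

$$|T_{uv}-(\Delta_u-\Delta_v)|\le\zeta(e_{uv}+2\zeta J+\eta\sigma_{uv}).\tag{13}$$

Let $F_v(\lambda)=\sum_u\lambda_u\{T_{uv}+e_{uv}^2/(4K)\}$. Send $\lambda$ to the unique probability vector $\lambda'$ maximizing $\langle\lambda',F(\lambda)\rangle+\gamma\sum_v\log\lambda'_v$. This map is continuous, so Brouwer's theorem gives a fixed point. Return the lexicographically first one.

At a fixed point, $F_v(\lambda)+\gamma/\lambda_v$ does not depend on $v$. Averaging with weights $\lambda_v$ and using the antisymmetry of $T$ gives

$$F_*(\lambda)+\gamma/\lambda_*\le U(\lambda)/(2K)+\gamma N.$$

Put $A=\sum_{u\ne*}\lambda_u\sigma_{u*}$. By (13) and the inequality $\zeta e-e^2/(4K)\le h$,

$$\mathcal L(\lambda)\le\gamma N+h+2J\zeta^2+\Big\{\zeta\eta A-\frac\gamma{\lambda_*}-\frac{U(\lambda)}{2K}\Big\}.$$

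First take $J=KN^{1/(p-1)}$ and $\gamma=h\eta^2$. Since $A\le\sqrt{U(\lambda)/\lambda_*}$, the term in braces is nonpositive. Hence $\mathcal L(\lambda)\le4hN^{1/(p-1)}$.

Alternatively, take $J=Kh^{-1/p}$ and $\gamma=h/N$. Since $A\le\sqrt K$, we have $\zeta\eta A\le h^{1-1/p}$. Hence $\mathcal L(\lambda)\le5h^{1-1/p}$. Use the parameters with the smaller bound. □

## B Complete lower-bound proofs

Fix an independent set $I$ of size $\alpha$. Call the other vertices *outsiders*, and let $\omega$ be the total weight that a rule gives them. Every edge has an outsider as an endpoint.

### B.1 A predictor hidden in an independent set

**Lemma 6.** *Let $m\ge1$ be an integer and $\theta=\alpha^{-1/m}$. Suppose $6\theta\le\mu\le1/2$ and $0<\tau\le1/2$, and put $\pi=\mu^{p/(p-1)}$. Every $\mathcal H$-rule satisfies, on some instance in $\mathcal C_p(G)$,*

$$\mathbb P\{R(f_\beta)-R_*\ge\tau\mu\}\ge\tfrac12\,\mathbb P\{\mathrm{Bin}(n,\tau\pi/G)<m\}.$$

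*Proof.* Inputs are pairs $(z,x)\in\{0,1,2\}\times\{0,1\}^I$, and instances are indexed by $j\in I$. Under both laws, $x$ is independent of $z$, $x_j=1$, and the other coordinates are iid Bernoulli$(\theta)$. The remaining specifications are as follows, with $Y$ independent of $x$ given $z$.

| $z$ | $P(z)$ | $Q(z)$ | $f_i,\ i\in I$ | outsiders | $Y$ |
|---|---|---|---|---|---|
| 0 | $1-2\tau/G$ | $1-2\tau$ | $0$ | $0$ | $0$ |
| 1 | $\tau/G$ | $\tau$ | $x_i-\frac12$ | $0$ | $\pi^{-1/p}$ with probability $\pi$, otherwise $0$ |
| 2 | $\tau/G$ | $\tau$ | $0$ | $1$ | $-1$ |

We have $w=G$ on $\mathcal D$ and $\mathbb E[|Y|^p\mid X]\le1$, so (2) holds.

*Risk.* Given $z=1$, the response has mean $\mu$ and $f_j=1/2$. The conditional mean of $f_\beta$ is $-\frac12+\frac\omega2+u$, where $0\le u\le\beta_j+\theta$. By Jensen's inequality, the conditional risk of $f_\beta$ exceeds that of $f_j$ by at least

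$$(\mu+\tfrac12-\tfrac\omega2-u)^2-(\mu-\tfrac12)^2\ge2\mu-\omega-2u.$$

Given $z=2$, the difference is $(1+\omega)^2-1\ge2\omega$. Therefore

$$R(f_\beta)-R_*\ge2\tau(\mu-\beta_j-\theta),\tag{14}$$

which is at least $\tau\mu$ whenever $\beta_j\le2\theta$.

*Information.* Draw $j$ uniformly from $I$. Call an observation a *spike* if $Y>0$. The number $n_1$ of spikes has law $\mathrm{Bin}(n,\tau\pi/G)$ and is independent of $j$.

The record of any other observation has a law that does not depend on $j$. Its response, losses and edge disagreements are functions of $z$. Its weight is a function of $z$ and of whether all coordinates of $x$ equal one, an event of probability $\theta^{\alpha-1}$ for every $j$.

Reveal the whole vector $x$ at each spike, which determines that record. Let $S$ be the set of coordinates equal to one at every spike. As a function of $j$, the likelihood is proportional to $\mathbf 1\{j\in S\}$, so the posterior is uniform on $S$. Given $n_1$, the variable $|S|-1$ has law $\mathrm{Bin}(\alpha-1,\theta^{n_1})$. For $n_1<m$, it follows that

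$$\mathbb E[\beta_j\mid n_1]\le\mathbb E\Big[\frac1{|S|}\,\Big|\,n_1\Big]=\frac{1-(1-\theta^{n_1})^\alpha}{\alpha\theta^{n_1}}\le\frac1{\alpha\theta^{m-1}}=\theta.$$

Markov's inequality gives $\mathbb P(\beta_j\le2\theta)\ge\frac12\mathbb P(n_1<m)$. Some fixed $j$ does at least as well as this average. □

### B.2 Proof of Theorem 4

By (F4), the rate $\min\{1,\kappa\log(M/\delta)\}$ is unavoidable. This already gives $\varphi_p(L)$ if $\alpha<12$ or $\kappa L>1/4$. Otherwise apply Lemma 6 with

$$m=1,\qquad\mu=\max\{6/\alpha,(\kappa L)^{1-1/p}\},\qquad\tau=\kappa L/(4\pi).$$

Here $\mu\le1/2$, and $\pi\ge\kappa L$ gives $\tau\le1/4$. The spike probability is $L/(4n)\le1/16$, so the probability in the lemma is at least $\frac12e^{-L/2}\ge\delta$. The excess risk is at least

$$\tau\mu=\tfrac14\kappa L\,\mu^{-1/(p-1)}\ge\tfrac1{24}\min\{\alpha^{1/(p-1)}\kappa L,\ (\kappa L)^{1-1/p}\}.$$

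Taking the larger of this bound and (F4) shows that $\varphi_p(L)$ is unavoidable.

Now let $p=2$. If $\Lambda\le L$, then $\psi\le\sqrt2\,\varphi_2(L)$ and we are done. If $y=\kappa\log\alpha$ exceeds $10^{-3}$, then (F4) gives a constant lower bound. In the remaining case $\Lambda>1$ and $y\le10^{-3}$. Put $l=\log(e+1/y)$ and take

$$m=\lfloor\Lambda\rfloor,\qquad\mu^2=\kappa m,\qquad\tau=1/2.$$

Then $\theta\le e^{-l}\le y$ and $y/(2l)\le\mu^2\le y$. Since $72yl\le1$, we have $6\theta\le\mu\le1/2$. The expected number of spikes is $m/2$, so there are fewer than $m$ with probability at least $1/2$. Lemma 6 gives excess risk at least $\mu/2\ge\sqrt{\kappa\Lambda/8}$ with probability at least $1/4$. Together with (F4), this proves the claim, because $\psi\le\min\{1,\kappa\log M\}+\sqrt{2\kappa\Lambda}$ in this case. □

### B.3 Proof of Theorem 5

Here $\alpha\ge2$. Relabel so that $1\in I$, and put $r=\sqrt{\kappa L/512}$ and $\pi=L/(8n)\le1/8$. We use four inputs $x_0,x_1,x_2,x_3$. The response is the same deterministic function of the input under both laws.

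*A baseline instance.* Set $P(x_1)=P(x_2)=1/2$, $Q(x_1)=Q(x_2)=1/4$ and $Q(x_0)=1/2$.

- At $x_0$ and $x_3$, the response and all predictors are zero.
- At $x_1$, $Y=0$ and $f_1=1/2$. The other members of $I$ predict $1/2+r$, and outsiders predict $0$.
- At $x_2$, $Y=-1$. Members of $I$ predict $0$, and outsiders predict $1$.

The unsupported input $x_0$ lies outside $\mathcal D$, and $w=1/2$ on $\mathcal D$. The instance therefore belongs to $\mathcal C_2(1)$.

Let $b$ be the weight on $I\setminus\{1\}$. Compared with $f_1$, the mixture loses at least $rb-\omega/2$ at $x_1$ and at least $2\omega$ at $x_2$. Its excess risk is thus at least $rb/4$. Since $2^{-16}\alpha\kappa L=\alpha r^2/128$, the hypothesis gives $b\le\alpha r/32$ with probability at least $3/4$. On that event, at least half of the indices $j\in I\setminus\{1\}$ have $\beta_j\le2b/(\alpha-1)\le r/8$. Some fixed $j$ consequently satisfies

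$$\mathbb P_{\rm baseline}\{\beta_j\le r/8\}\ge3/8.\tag{15}$$

*A reflected instance.* Change $f_j(x_1)$ to $-(1/2+r)$. At $x_3$, set $Y=f_j=1$ and leave the other predictors at zero. Use the laws

$$P(x_3)=\pi,\quad P(x_1)=P(x_2)=\tfrac{1-\pi}2,\qquad Q(x_3)=r,\quad Q(x_1)=Q(x_2)=\tfrac{1-\pi}4,$$

with the remaining target mass on $x_0$. Pairs not involving $j$ disagree only where $w=1/2$. A pair involving $j$ has $d_{ij}^2\ge Q(x_1)/4\ge1/32$, and so

$$\mathbb E_P[w^2(f_i-f_j)^2]\le\frac{d_{ij}^2}2+\frac{r^2}\pi=\frac{d_{ij}^2}2+\frac G{64}\le Gd_{ij}^2.$$

This instance belongs to $\mathcal C_2(G)$.

Compared with $f_j$, the mixture's loss difference is at least $-2r-2\omega-4\beta_j$ at $x_1$, at least $2\omega$ at $x_2$, and at least $1-2\beta_j$ at $x_3$. Hence

$$R(f_\beta)-R_*\ge r(1-2\beta_j)-r/2-\beta_j\ge r/2-2\beta_j.$$

When $\beta_j\le r/8$, this is at least $r/4\ge\sqrt{\kappa L}/100$.

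The reflection leaves the records at $x_1$ and $x_2$ unchanged, because the response and every neighbor of $j$ are zero at $x_1$. Conditional on never sampling $x_3$, the records therefore have their baseline law. That event has probability $(1-\pi)^n\ge\delta^{1/4}$. By (15), the excess risk is at least $\sqrt{\kappa L}/100$ with probability at least $\frac38\delta^{1/4}\ge3\delta$. □
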